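# Batch gradient learning with growing $L_{1/2}$ regularization attains optimal pruning exponents for norm-bounded neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a network can be produced by gradient learning with a smoothing $L_{1/2}$ penalty. The method is the batch gradient algorithm with adaptive momentum, modified by a growing penalty coefficient, a norm barrier and small random perturbations. It is applied to a network of fixed depth and arbitrary width in which the largest outgoing weights of the hidden units have a bounded sum. With high probability, the following hold after polynomially many steps.

For a smooth monotone sigmoid and any data in dimension $d\ge2$, one run yields for every $n$ a network with at most $n$ hidden units. Its root mean square training error exceeds the initial one by $O(n^{-1/2-1/(2d)})$, up to a chosen tolerance. For tanh networks under a norm bound, this rate is optimal at every depth up to a logarithmic factor.

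If the activation is also an entire function and the norm bound includes the input layer, two runs leave at most $N$ connections with additional error $O(N^{-1/2})$, uniformly in the input dimension. This order is optimal.

For one hidden layer, the first rate is also reached from random initialization when the initial width is large enough, exponential in $d$.

**Keywords:** Feedforward neural networks, Smoothing $L_{1/2}$ regularization, Adaptive momentum, Pruning, Approximation rates

## Background

A feedforward neural network (FNN) is usually trained with more units and connections than its task needs. A penalty is then added to the error function so that superfluous weights become small and can be deleted. Such a method should be judged by how much of the network it removes for a given loss of accuracy.

The $L_{1/2}$ penalty of Xu et al. (2010) was adapted to this purpose by Wu et al. (2014), who smoothed it near the origin. Fan, Wu and Zurada (2016) combined the smoothed penalty with the adaptive momentum of Shao and Zheng (2011). Their aim was to simplify the network. Their theorem shows that the gradient tends to zero and, under a finiteness assumption, that the weights converge. It bounds neither the size nor the error of the limit.

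Later work describes minimizers of concave penalties. Nakhleh and Nowak (2025) show that global minimizers of an $\ell^p$ path penalty with small $p$ are sparsest shallow ReLU interpolants, but training need not find them. Pieper and Petrosyan (2022) obtain finiteness and accuracy results for local solutions when the penalty has finite slope at zero. They note that their accuracy guarantee cannot hold for $\ell^p$ penalties, for which the zero network is always a local solution.

Approximation theory supplies the benchmark. A one-hidden-layer network with $\ell^1$-bounded output weights can be replaced by $n$ sampled units with error $O(n^{-1/2})$ (Barron 1993). For sigmoids in dimension $d$, Makovoz (1996) improved this to $O(n^{-1/2-1/(2d)})$, and Siegel and Xu (2024) proved the exponent sharp. The orthogonal greedy algorithm attains it by searching the dictionary at every step (Siegel and Xu 2022; Li and Siegel 2024). We know of no earlier proof that gradient training attains it.

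For deep networks, compression theorems have been given by E and Wojtowytsch (2020), El Cheairi et al. (2025) and Wang et al. (2026), among others. These do not analyze training with a penalty. In the class studied here, sampling $n$ units per layer gives error $n^{-1/2}$, which is $N^{-1/4}$ in terms of the number $N$ of connections. Barron and Klusowski (2018) obtain $N^{-1/2}$ for ReLU networks, with a norm that can grow with the width in this class. Multilevel estimators of nested expectations (Syed and Wang 2023) have that exponent too, but evaluate each unit several times on different inputs.

This paper shows that the smoothing $L_{1/2}$ method reaches the optimal exponents when its penalty coefficient is raised gradually. Under the norm bounds and smoothness assumptions stated below, we prove the following.

- For monotone sigmoids it attains $n^{-1/2-1/(2d)}$ with $n$ units at every fixed depth (Theorem 1). For tanh, no method that returns norm-bounded networks has a better exponent (Theorem 2). For two or more hidden layers we have found neither bound in the literature, even as an approximation result.
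- For entire activations it attains the optimal dimension-free order $N^{-1/2}$ with $N$ connections (Theorem 3).
- For one hidden layer it adapts to the activation and the inputs, and it can start from a sufficiently wide random network (Theorem 4).

The mechanism is as follows. If too many small weights survive, some joint change of them barely affects the outputs. The concave penalty then gives negative curvature, so training does not stall there. This bounds the penalty at every plateau, and hence the cost of doubling its coefficient. These costs form a geometric series whose sum does not depend on the initial width.

Several ingredients are borrowed. Second-order conditions were used to bound nonzero coefficients in linear $\ell^p$ regression by Chen et al. (2010). Growing penalties (Wang et al. 2021) and penalized scale factors (Liu et al. 2017) are established pruning heuristics. Repeated thinning with geometrically summable errors comes from discrepancy theory (Matoušek 1996). Our saddle-escape argument is that of Jin et al. (2021).

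The next section describes the algorithm. The theorems are stated in the "Pruning results" section and discussed in the "Conclusions" section. All proofs are in the "Appendix".

## Batch gradient method with growing smoothing regularization and adaptive momentum (BGGAM)

### Network and error function

The training samples are $\{\xi^j,O^j\}_{j=1}^J\subset[-1,1]^p\times R$. A function of the input is identified with its vector of values on the samples, and $\|u\|_J^2=\frac1J\sum_ju(\xi^j)^2$.

The network has $q$ hidden units, arranged in layers $U_1,\dots,U_L$, and a linear output node. Unit $i$ computes $h_i=g(z_i)$, where

$$z_i=w_i\cdot\xi\ \ (i\in U_1),\qquad z_i=\sum_{k\in U_l}u_{ik}c_kh_k\ \ (i\in U_{l+1}),\qquad y=\sum_{k\in U_L}c_kh_k .\tag{1}$$

We write $u_{ik}=\sin\vartheta_{ik}$, so that $|u_{ik}|\le1$ without a constraint. Any weight matrices can be put in this form by taking $|c_k|$ to be the largest absolute outgoing weight of unit $k$. Thresholds in later layers are supplied by constant units. Setting $c_k=0$ deletes unit $k$. For $L=1$, $c$ is the vector of output weights.

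Let $\theta$ collect the $w_i$ and $\vartheta_{ik}$. Put $W=(c,\theta)\in R^P$ and $e(W)=\|y_W-O\|_J$. Fix $B\ge1$ with

$$\|c^{\rm in}\|_1\le B,\qquad |O^j|\le B\quad(1\le j\le J),\tag{2}$$

where $W^{\rm in}$ is the initial point. If the weights after the first layer are of order 1/width, then $B$ does not grow with the width. No bound is placed on the $w_i$.

We use the smoothing function of Wu et al. (2014):

$$f(x)=\begin{cases}|x|,&|x|\ge a,\\ -\dfrac{x^4}{8a^3}+\dfrac{3x^2}{4a}+\dfrac{3a}8,&|x|<a.\end{cases}$$

It is convex, $f''$ is Lipschitz, $|f'|\le1$, and $\max\{|x|,3a/8\}\le f(x)\le\max\{|x|,a\}$. With $R(x)=\sum_if(x_i)^{1/2}$, the error function is

$$E_\lambda(W)=\frac12e(W)^2+\lambda R(c)+\lambda_0R(\theta)+M\Big(\sum_kf(c_k)-2B\Big)_+^3 .\tag{3}$$

The last term is a barrier. It enforces a bound on $c$ of the kind that Fan et al. (2016) assume.

### Growing regularization and adaptive momentum

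Split $W$ into any fixed blocks $W_b$, and let $\nabla_b$ be the gradient of $E_\lambda$ in block $b$ at $W^t$. One step is the adaptive momentum update

$$\Delta W_b^t=-\eta\nabla_b+\alpha_b^t\Delta W_b^{t-1},\qquad 
\alpha_b^t=\begin{cases}\alpha\dfrac{-\eta\nabla_b\cdot\Delta W_b^{t-1}}{\|\Delta W_b^{t-1}\|^2},&\nabla_b\cdot\Delta W_b^{t-1}<0,\\[2mm]0,&\text{otherwise},\end{cases}\tag{4}$$

where $W^{t+1}=W^t+\Delta W^t$ and $0\le\alpha<1$.

Training starts at $W^{\rm in}$ and proceeds in stages $s=0,1,\dots$ with $\lambda=\lambda_s=2^s\lambda_0$, as long as $\lambda_s\le\Lambda$. Each stage repeats the following *cycle* from the current point $X$.

1. Add to $X$ a uniform random vector from the ball of radius $r$.
2. Perform $T$ steps (4) with $\alpha=0$, and then $T$ steps with the chosen $\alpha$.
3. If $E_\lambda$ is now at most $E_\lambda(X)-\Gamma$, accept the new point. Otherwise return to $X$, record $W_{(s)}=X$ and end the stage.

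A coordinate $c_k$ *survives* if $|c_k|>a$. Pruning sets the other coordinates of $c$ to zero. The candidates are the pruned points $W_{(s)}$ and the point $(0,\theta^{\rm in})$. The output $\widehat W_n$ is a candidate of least error among those with at most $n$ survivors.

The parameters depend on a tolerance $\varepsilon\in(0,1)$ and a failure probability $\delta\in(0,1)$, but not on $n$. Let $\Omega=\{W:\|c\|_1\le3B\}$ and let $\Omega'$ be its neighborhood of radius 1. Let $G\ge1$ bound $y_W(\xi^j)$ and its partial derivatives in $W$ of order at most three on $\Omega'$. Set

$$\Lambda=42B^{3/2},\quad M=90B^2\sqrt q,\quad a=\Big(\frac{\varepsilon}{\Lambda Gq}\Big)^2,\quad\lambda_0=\frac{a^{3/2}}{1+R(W^{\rm in})}.\tag{5}$$

Let $\ell\ge P$ bound $\|\nabla E_\lambda\|$, $\|\nabla^2E_\lambda\|$ and the Lipschitz constant of $\nabla^2E_\lambda$ on $\Omega'$, for all $\lambda\le\Lambda$. Put

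$$\eta=\frac1{4\ell},\qquad r=\frac1{36T^3},\qquad\Gamma=\ell r .$$

Finally, with $S$ the number of stages, $T$ is the least integer such that

$$T\ge\frac{8\ell}\varepsilon,\qquad 48T^2\sqrt P\,(1+\eta\varepsilon)^{-T}\Big(\frac M\Gamma+S\Big)\le\delta .\tag{6}$$

## Pruning results

Condition (2) is assumed throughout. The further assumptions are:

(A1) $g\in C^3(R)$, $|g|,|g'|,|g''|\le1$, and $g'''$ is bounded.

(A2) $g$ is nondecreasing, and $\xi^j=(x^j,-1)$ with $x^j\in[-1,1]^d$, $d\ge2$.

(A3) $g$ is an entire function, and $b_k=\max_i|w^{\rm in}_{ik}|$ satisfies $\sum_{k=1}^pb_k\le B$.

The logistic function and tanh meet the conditions on $g$ in (A1) and (A2). The normal distribution function meets those in all three.

Under (A1), the bound $G$ is uniform in $\theta$. For fixed $L$ and $g$, we take $G$ and $\ell$ polynomial in $P$, $B$ and $1/\varepsilon$. Step 1 of the Appendix then shows that the number of steps in a run is polynomial in $P$, $B$, $1/\varepsilon$, $\log(1/\delta)$ and $\log(2+\|W^{\rm in}\|)$.

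**Theorem 1** *Assume (A1) and (A2). With probability at least $1-\delta$, for all $n\ge1$ the network $\widehat W_n$ has at most $n$ hidden units, has $\|c\|_1\le3B$, and satisfies*

$$e(\widehat W_n)\le e(W^{\rm in})+C\big(n^{-\frac12-\frac1{2d}}+\sqrt\varepsilon\big).$$

*The constant $C$ depends only on $B$, $L$ and $d$.*

With $\varepsilon\le q^{-2}$, the tolerance term can be dropped for all $n\le q$. The next theorem shows that the exponent is optimal, even if only the first hidden layer has to be small.

**Theorem 2** *Let $g=\tanh$, $d\ge2$, $L\ge1$ and $B'\ge1$. There is $c_0>0$ such that, for every large $n$, some data as in (A2) have the following two properties.*

(i) *They are fitted exactly by a network (1) with $L$ hidden layers and $\|c\|_1\le1$.*

(ii) *Every network (1) with $L$ hidden layers, $\|c\|_1\le B'$ and $|U_1|\le n$ has*

$$e(W)\ge c_0\,(n\log^{d+2}n)^{-\frac12-\frac1{2d}} .$$

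A deep network with $n$ units may still have of order $n^2$ connections between its hidden layers, and $np$ from its inputs. To control connections under (A3), we run the algorithm twice.

- In the first run the input weights are parametrized as $w_{ik}=b_k\sin\vartheta_{ik}$, with the $b_k$ fixed. We keep $\widehat W_n$.
- In the second run only the input weights of the remaining units of $U_1$ are trained. The role of $c$ is played by $\tilde c_{ik}=(|c_i|+1/n)\,w_{ik}$, and that of $B$ by $4B^2$. We keep the output with at most $3n^2$ survivors.

**Theorem 3** *Assume (A1) and (A3), and let $2\le n\le q$ and $N=4n^2$.*

(i) *With probability at least $1-2\delta$, the two runs give a network with at most $N$ nonzero connections in all and with error at most*

$$e(W^{\rm in})+C\big(N^{-1/2}+\sqrt\varepsilon\big).$$

*The constant $C$ depends only on $B$, $L$ and $g$.*

(ii) *Suppose $g'>0$. For every such $N$ there are data, fitted exactly by a network satisfying (2) and (A3) with $B=1$, on which every network with at most $N$ connections has error at least $c_0N^{-1/2}$. This holds whatever its depth, activations and weights, and $c_0>0$ depends only on $L$ and $g$.*

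For one hidden layer, the rate is governed by a single quantity. Define

$$\kappa_n=\sup_{w_1,\dots,w_n}\ \min_{\|v\|=1}\Big\|\sum_{i=1}^nv_i\,g(w_i\cdot\xi)\Big\|_J^2 .$$

**Theorem 4** *Let $L=1$ and assume (A1).*

(i) *With probability at least $1-\delta$, for all $n\ge1$ and an absolute constant $C$,*

$$e(\widehat W_{6n})^2\le e(W^{\rm in})^2+CB^2\Big(\frac{\kappa_n}n+\varepsilon\Big).$$

*Conversely, for any inputs there is a network with $2n$ units and $\|c\|_1=B$ whose squared distance from every linear combination of $n$ of its units is at least $B^2\kappa_{2n}/(5n)$.*

(ii) *Let $c^{\rm in}=0$, and let the $w_i^{\rm in}$ be independent and uniform on $[-D,D]^p$. Suppose that*

$$q\ge8N_0\max\{\log(N_0/\delta),\,B^2\sqrt p/\varepsilon\},\qquad N_0=\lceil2pD/\varepsilon\rceil^p .$$

*Let $e^*$ be the infimum of the error over one-hidden-layer networks of any width with $\|c\|_1\le B$ and all $w_i\in[-D,D]^p$. With probability at least $1-2\delta$, the upper bound in (i) holds with $e^*$ in place of $e(W^{\rm in})$. Under (A2), so does the bound of Theorem 1.*

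## Conclusions

With a growing coefficient, a barrier and random perturbations, the smoothing $L_{1/2}$ method has a pruning guarantee for norm-bounded networks. Its exponent in the number of units is optimal for tanh networks of every fixed depth and dimension $d\ge2$. For strictly increasing entire sigmoids such as the normal distribution function, its dimension-free order in the number of connections is also optimal. The proofs do not require the penalized error to be minimized globally.

The results have limits. They concern training error, although the constants do not depend on the number of samples. Optimality is in the worst case over the stated classes, and the constants grow with $B$ and $L$. The step count is a polynomial of high degree, and we report no experiments. Momentum is permitted but is not shown to accelerate training. We do not know whether the barrier can be removed, or whether Theorem 3(i) holds for tanh.

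## Appendix

We quote four known results.

**(F1)** For $d\ge2$ there is $C_d$ with the following property. Let $\mu$ be a probability measure on half-spaces of $R^d$, and let $0<\tau\le1$. Suppose that any two points of a finite set are separated by half-spaces of total measure greater than $\tau$. Then the set has at most $C_d\tau^{-d}$ points. This is the packing lemma (Haussler 1995; Matoušek 1999, Chapter 5) applied to the dual system of half-spaces, whose shatter function is $O(m^d)$.

**(F2)** For $0<\sigma<1$, the class $\{\tanh(w\cdot\xi):w\in R^{d+1}\}$ has a $\sigma$-net in $\|\cdot\|_J$ of size at most $(2/\sigma)^{C'_d}$. This is the standard covering bound for classes of finite pseudo-dimension (Haussler 1995).

**(F3)** For $d\ge2$, the closed symmetric convex hull of the half-space indicators in $L^2$ of the unit ball cannot be covered by $2^m$ balls of radius $c_dm^{-1/2-1/(2d)}$, where $c_d>0$ (Siegel and Xu 2024).

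**(F4)** For $\mathcal A\subset R^J$, let $\omega(\mathcal A)=\mathbb E\sup_{u\in\mathcal A}J^{-1/2}\sum_j\zeta_ju_j$, with independent standard normal $\zeta_j$. Then $\mathcal A$ has a $\sigma$-net in $\|\cdot\|_J$ of size at most $\exp(C\omega(\mathcal A)^2/\sigma^2)$ (Sudakov). Of two centered Gaussian processes, one with smaller increment variances has no larger expected supremum (Sudakov–Fernique). See Ledoux and Talagrand (1991, Chapter 3).

Below, $C$ may change from line to line and has the dependence allowed in the theorem being proved.

**Lemma 1** *Assume (A1) and (A2). Let $h_k$ be first-layer units, let $\pi_k\ge0$ satisfy $\sum_k\pi_k\le1$, and let $\tau>0$. There is a map $j\mapsto j'$ of $\{1,\dots,J\}$ into itself with at most $\max\{1,C_d\tau^{-d}\}$ values such that*

$$\sum_k\pi_k|h_k(\xi^j)-h_k(\xi^{j'})|\le2\tau\quad\text{for all }j.$$

*Proof* For $\tau\ge1$ a constant map works. Otherwise choose $k$ with probability $\pi_k$ and $t$ uniformly in $[-1,1]$. On the data, $\{h_k>t\}$ coincides with a half-space. Put any remaining probability on a half-space containing no data. Two inputs are then separated with probability $\frac12\sum_k\pi_k|h_k(\xi)-h_k(\xi')|$. Take a maximal subset of the data in which all these probabilities exceed $\tau$, map each input to a nearest member, and apply (F1). □

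### Proof of Theorem 1

The proof has five steps. Steps 1–3 use only (2), the bound $G$, and the fact that $e\le4B$ on $\Omega$. They therefore apply to both runs of Theorem 3 as well.

**Step 1.** *All iterates lie in $\Omega$, there are at most $M/\Gamma+S$ cycles, and each step (4) satisfies*

$$E_\lambda(W^{t+1})\le E_\lambda(W^t)-\frac\eta2\|\nabla E_\lambda(W^t)\|^2 .\tag{7}$$

*Proof* The momentum term of block $b$ has norm at most $\eta\|\nabla_b\|$ and has nonpositive inner product with $\nabla_b$. Hence

$$\nabla E_\lambda\cdot\Delta W\le-\eta\|\nabla E_\lambda\|^2,\qquad\|\Delta W\|\le2\eta\|\nabla E_\lambda\|.$$

A step from $\Omega$ has length at most $1/2$, so it stays in $\Omega'$. Taylor's formula gives (7).

If $E_\lambda(W)\le M$, the barrier gives $\sum_kf(c_k)\le2B+1\le3B$. Then $W\in\Omega$ and $R(c)\le\sqrt{3Bq}$.

The barrier vanishes at $W^{\rm in}$, since $qa\le1$. Thus

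$$E_{\lambda_0}(W^{\rm in})\le\tfrac12e(W^{\rm in})^2+\varepsilon\le8B^2+1.\tag{8}$$

Passing from stage $s$ to stage $s+1$ adds $\lambda_sR(c)$ to the error function. As long as $E_\lambda\le M$, these additions total at most $\Lambda\sqrt{3Bq}\le73B^2\sqrt q$. A perturbation adds at most $\Gamma\le\varepsilon$, and an accepted cycle gives a net decrease.

By induction, every cycle starts with $E_\lambda\le M-1$, and $E_\lambda\le M$ throughout. The same accounting allows at most $M/\Gamma$ accepted cycles. Each stage has one rejected cycle. □

**Step 2.** *With probability at least $1-\delta$, all eigenvalues of $\nabla^2E_{\lambda_s}(W_{(s)})$ exceed $-\varepsilon$ for every $s$.*

*Proof* Suppose a cycle starts at $X$, and $H=\nabla^2E_\lambda(X)$ has least eigenvalue $-\beta\le-\varepsilon$ with eigenvector $v$. Put $A=1+\eta\beta=\|I-\eta H\|$ and $\rho=1/(3T)$. Call a perturbation *trapped* if $W^0,\dots,W^T$ all lie within distance $\rho$ of $X$.

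Take two trapped perturbations whose difference $d_0$ is parallel to $v$. The difference of their iterates satisfies

$$d_{t+1}=(I-\eta H+P_t)d_t,\qquad\|P_t\|\le\eta\ell\rho=\frac1{12T}.$$

Expanding the product gives

$$\|d_T-A^Td_0\|\le\Big(\big(A+\tfrac1{12T}\big)^T-A^T\Big)\|d_0\|\le\tfrac12A^T\|d_0\|.$$

Since $\|d_T\|\le2\rho$, we get $\|d_0\|\le4\rho A^{-T}$. The ratio of the volumes of the unit balls in dimensions $P-1$ and $P$ is at most $\sqrt P$. Integrating along lines parallel to $v$, the probability of being trapped is at most

$$4\rho A^{-T}\sqrt P/r\le48T^2\sqrt P(1+\eta\varepsilon)^{-T}.$$

An untrapped trajectory moves at least $\rho-r\ge\rho/2$ within $T$ steps without momentum. By (7) and the Cauchy–Schwarz inequality, $E_\lambda$ falls by at least

$$2\ell\sum_{t<T}\|\Delta W^t\|^2\ge\frac{\ell\rho^2}{2T}=2\Gamma .$$

The perturbation added at most $\Gamma$, so the cycle is accepted and $X$ is not recorded. A union bound over the cycles, using (6), completes the proof. □

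From now on we work on the event of Step 2. Call a unit vector $v\in R^q$ *balanced on* $I$ if it is supported on $I$ and $\sum_kv_k\operatorname{sgn}c_k=0$. Write

$$Q_W(v)=\frac{d^2}{dt^2}\Big|_{t=0}\frac12e(c+tv,\theta)^2 .$$

**Step 3.** *Let $K_1,K_2\ge0$. Suppose that for every $W\in\Omega$ and every set $I$ of $m$ indices, some $v$ balanced on $I$ has $Q_W(v)\le K_1+K_2e(W)$. If $E_{\lambda_0}(W_{(0)})\le\frac12e_0^2+\varepsilon$, then*

$$e(\widehat W_{3m})\le\Big(e_0^2+\frac{500B^2K_1}m+504B^2\varepsilon\Big)^{1/2}+\frac{500B^2K_2}m+\varepsilon .\tag{9}$$

*By (8), one may always take $e_0=e(W^{\rm in})$.*

*Proof* Define $\bar e>0$ and $K$ by

$$\bar e^2=e_0^2+4\varepsilon+\frac{500KB^2}m,\qquad K=K_1+K_2\bar e+\varepsilon .$$

Solving this quadratic shows that $\bar e+\varepsilon$ is at most the right side of (9). Pruning changes each output by at most $Gqa\le\varepsilon$. It therefore suffices to find a point, either recorded or with $c=0$, that has at most $3m$ survivors and error at most $\bar e$.

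If $m>q$, take $W_{(0)}$. If $K\ge m$, take $c=0$, since then $\bar e\ge4B$.

In the remaining case, $\lambda_*=8K(3B/m)^{3/2}$ lies in $[\lambda_0,\Lambda]$ by (5). Let $s^*$ be the last stage with $\lambda_s\le\lambda_*$, and put $t_s=(\lambda_s/8K)^{2/3}$. Then

$$2^{-2/3}\frac{3B}m<t_{s^*}\le\frac{3B}m .\tag{10}$$

We prove by induction on $s\le s^*$ that

$$E_{\lambda_s}(W_{(s)})\le\frac12e_0^2+\varepsilon+\sum_{i<s}\big(48KBt_i+\lambda_iq\sqrt a\big).\tag{11}$$

The case $s=0$ is the hypothesis. Assume (11) for $s$. By (10) and (5), the sum in (11) is at most

$$\frac{144KB^2}{(2^{2/3}-1)m}+\Lambda q\sqrt a\le\frac{250KB^2}m+\varepsilon .$$

Hence $e(W_{(s)})\le\bar e$.

Suppose that $m$ survivors of $W_{(s)}$ had $|c_k|<t_s$. Take $v$ balanced on them with $Q(v)\le K$. For small $t$, the sum $\sum_kf(c_k+tv_k)$ is constant, so the barrier contributes no curvature. The second derivative of $E_{\lambda_s}$ along $v$ is therefore

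$$Q(v)-\frac{\lambda_s}4\sum_{k:\,v_k\ne0}v_k^2|c_k|^{-3/2}<K-2K\le-\varepsilon .$$

This contradicts Step 2. So fewer than $m$ survivors are smaller than $t_s$.

The coordinates with $|c_k|\ge t_s$ satisfy $|c_k|^{1/2}\le|c_k|/\sqrt{t_s}$. Using $mt_s\le3B$, we obtain

$$R(c)\le q\sqrt a+m\sqrt{t_s}+\frac{3B}{\sqrt{t_s}}\le q\sqrt a+\frac{6B}{\sqrt{t_s}} .$$

Doubling $\lambda$ thus adds at most $\lambda_sq\sqrt a+48KBt_s$. The next stage does not end above its starting value, which proves (11) for $s+1$ when $s<s^*$.

At stage $s^*$ the error is at most $\bar e$. By (10), the number of survivors is at most $m+3B/t_{s^*}<3m$. □

For the network (1), let $s_k$ be the derivative of $y$ with respect to the signal $c_kh_k$. Then

$$s_k=1\ \ (k\in U_L),\qquad s_k=\sum_{i\in U_{l+1}}u_{ik}c_is_ig'(z_i)\ \ (k\in U_l),\qquad\phi_k:=\frac{\partial y}{\partial c_k}=s_kh_k .\tag{12}$$

On $\Omega$, the quantities $|s_k|$, $|\phi_k|$ and $|\partial z_i/\partial c_k|$ are at most $(3B)^L$.

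**Step 4.** *Let $W\in\Omega$, and let $I$ consist of $\nu\ge4$ units of one layer. Suppose a subspace $V\subset R^J$ of dimension at most $\nu/4$ satisfies*

$$\frac1\nu\sum_{k\in I}\operatorname{dist}_J(\phi_k,V)^2\le\gamma .\tag{13}$$

*Then some $v$ balanced on $I$ has $Q_W(v)\le2\gamma+Ce(W)$, where $C$ depends only on $B$ and $L$.*

*Proof* Let $I\subset U_{l_0}$, and let dots denote derivatives along a vector $v$ supported on $I$. Then

$$Q_W(v)=\|\dot y\|_J^2+\langle y-O,\ddot y\rangle_J,\qquad\dot y=\sum_kv_k\phi_k .$$

Put $A_l=\sum_{k\in U_l}s_k\frac{d^2}{dt^2}(c_kh_k)$. We have $A_{l_0}=0$ and $A_L=\ddot y$. For $l\ge l_0$, the chain rule and (12) give

$$A_{l+1}=A_l+\sum_{i\in U_{l+1}}c_is_ig''(z_i)\dot z_i^2 .$$

Hence $|\ddot y|\le\sum_i|c_is_i|\dot z_i^2$ at every input.

Let $\Pi$ be the orthogonal projection onto $V$, and define on $R^I$

$$\widetilde Q(v)=\|\dot y-\Pi\dot y\|_J^2+\Big\langle|y-O|,\sum_i|c_is_i|\dot z_i^2\Big\rangle_J .$$

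This quadratic form is positive semidefinite, and its trace is at most $\nu(\gamma+Ce(W))$. The conditions $\Pi\dot y=0$ and $\sum_kv_k\operatorname{sgn}c_k=0$ define a subspace of dimension at least $3\nu/4-1\ge\nu/2$. On that subspace $Q_W\le\widetilde Q$, and some unit vector in it has $\widetilde Q(v)\le2\operatorname{tr}\widetilde Q/\nu$. □

Let $n\ge12L$ and $\nu=\lfloor n/3L\rfloor$. Any $m=L\nu$ units include $\nu$ from one layer. If (13) holds for all $W\in\Omega$ and all such $I$, Steps 3 and 4 give

$$e(\widehat W_n)\le e_0+C\Big(\sqrt{\gamma/n}+\frac1n+\sqrt\varepsilon\Big).\tag{14}$$

For $n<12L$, the candidate with $c=0$ satisfies (14) with any $\gamma\ge0$.

**Step 5.** *Under (A2), condition (13) holds with $\gamma=C\nu^{-1/d}$.*

*Proof* For inputs $\xi,\xi'$ put $\chi=\sum_{k\in U_1}|c_k||h_k(\xi)-h_k(\xi')|$. Forward induction in (1) gives $|z_i(\xi)-z_i(\xi')|\le C\chi$ outside $U_1$. Backward induction in (12) gives $|s_k(\xi)-s_k(\xi')|\le C\chi$ for all $k$. Therefore

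$$|\phi_k(\xi)-\phi_k(\xi')|\le C\chi+C\,1_{k\in U_1}|h_k(\xi)-h_k(\xi')| .$$

Apply Lemma 1 with $\tau=(4C_d/\nu)^{1/d}$ and

$$\pi_k=\frac{|c_k|}{6B}+\frac{1_{k\in I}}{2\nu}\qquad(k\in U_1).$$

The resulting map has at most $\nu/4$ values. Since the $\phi_k$ are bounded,

$$\frac1\nu\sum_{k\in I}|\phi_k(\xi^j)-\phi_k(\xi^{j'})|^2\le C\tau\quad\text{for all }j.$$

Take for $V$ the vectors whose $j$th entry depends only on $j'$. □

Substituting this $\gamma$ in (14) proves Theorem 1. □

### Proof of Theorem 2

Let $m=\lceil n\log^{d+2}n\rceil$. We construct $2^m$ separated targets and then cover the networks in (ii) by $e^{o(m)}$ small balls. Constants depend on $d$, $L$ and $B'$.

**Step 1. Separated targets.** By (F3), the hull contains $2^m$ functions with mutual $L^2$ distances at least $c_dm^{-1/2-1/(2d)}$. The indicator of $\{w\cdot\xi>0\}$ is the $L^2$ limit of $\frac12\tanh t+\frac12\tanh(t\,w\cdot\xi)$ as $t\to\infty$. So we may replace these functions by one-hidden-layer networks with $\|c\|_1\le1$, losing at most a factor 2 in the distances.

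Divide $c$ by $L$ and append $L-1$ layers, each with one unit, with $c_i=1/L$ and $u_{ik}=1$. This composes the functions with a fixed map whose derivative is bounded below on $[-1,1]$, and it keeps $\|c\|_1\le1$.

By the law of large numbers, there are inputs on which these $2^m$ networks have mutual $\|\cdot\|_J$ distances greater than $4\sigma$. Here $\sigma=c_1m^{-1/2-1/(2d)}$ for a constant $c_1>0$.

Let $\mathcal N$ be the set of output vectors of the networks in (ii). Suppose it can be covered by $e^{o(m)}$ balls of radius $\sigma$. A ball of radius $2\sigma$ contains at most one target. For large $n$, some target is then farther than $\sigma$ from $\mathcal N$, and we take its outputs as the $O^j$. It remains to construct the cover.

**Step 2. Fixing the first layer.** Put $H^j=(c_kh_k(\xi^j))_{k\in U_1}\in R^n$, padding with zeros if necessary. Define classes of functions on $R^n$ by

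$$\mathcal Z_1=\{H\mapsto u\cdot H:\|u\|_\infty\le1\},\qquad\mathcal Z_{l+1}=\Big\{\sum_i\beta_i\,g\circ Z_i:\ \sum_i|\beta_i|\le B',\ Z_i\in\mathcal Z_l\Big\}.$$

The outputs are $Z(H^j)$ for some $Z\in\mathcal Z_L$. For $l\le L$, all members of $\mathcal Z_l$ are $C$-Lipschitz for the $\ell^1$ norm.

Let $\sigma'$ be a small constant multiple of $\sigma$. Replace each $h_k$ by a member of a $\sigma'$-net from (F2). Round each first-layer $c_k$ toward zero to a multiple of $\sigma'/n$. The output changes by at most $\sigma/3$ in $\|\cdot\|_J$, and only $e^{O(n\log m)}$ first layers remain. Fix one of them.

**Step 3. Linearization on two scales.** Put $\tau=m^{-1/d}\log m$ and $\bar\tau=1/\log m$. For large $m$ we have $\tau\le\bar\tau\le1$. Lemma 1 with $\pi_k=|c_k|/B'$ gives maps $j\mapsto j'$ and $j\mapsto j''$ such that

$$\|H^j-H^{j'}\|_1\le2B'\tau,\qquad\|H^j-H^{j''}\|_1\le2B'\bar\tau .$$

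For $Z\in\mathcal Z_l$, define four vectors in $R^J$, each linear in $Z$:

$$X_j=Z(H^{j'}),\qquad Y_j=Z(H^{j''}),\qquad D_j=Z(H^j)-Z(H^{j'}),$$

$$F_j=D_j-\nabla Z(H^{j''})\cdot(H^j-H^{j'}).$$

They satisfy

$$|D_j|,|F_j|\le C\tau,\qquad|X_j-Y_j|\le C\bar\tau .\tag{15}$$

Let $\omega_l(X)$ be the width in (F4) of the set of vectors $X$ as $Z$ ranges over $\mathcal Z_l$, and similarly for $Y,D,F$. We claim that

$$\omega_l(X),\omega_l(Y)\le C,\qquad\omega_l(D)\le C\sqrt\tau,\qquad\omega_l(F)\le C(\tau+\bar\tau\sqrt\tau).\tag{16}$$

For $l=1$ we have $F=0$. Taking the supremum over each $u_k$ separately gives $\omega_1(X),\omega_1(Y)\le B'$. With $d_k=(h_k(\xi^j)-h_k(\xi^{j'}))_j$, it also gives

$$\omega_1(D)\le\sum_k|c_k|\|d_k\|_J\le\Big(B'\sum_k|c_k|\|d_k\|_J^2\Big)^{1/2}\le2B'\sqrt\tau .$$

For the induction step, the four vectors belonging to $g\circ Z$ are, coordinatewise,

$$g(X),\qquad g(Y),\qquad g(X+D)-g(X),\qquad g(X+D)-g(X)-g'(Y)(D-F).$$

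On the convex region (15), their Lipschitz constants in the variables $(X,Y,D,F)$ are at most

$$(1,0,0,0),\qquad(0,1,0,0),\qquad(C\tau,0,1,0),\qquad(C\tau,C\tau,C\bar\tau,1).$$

A coordinatewise map with constants $(L_1,\dots,L_4)$ has an image of width at most

$$2\big(L_1\omega_l(X)+L_2\omega_l(Y)+L_3\omega_l(D)+L_4\omega_l(F)\big).$$

This follows from Sudakov–Fernique, by comparison with the sum of four independent Gaussian processes weighted by $2L_1,\dots,2L_4$.

Since $g$ is odd, the class $g\circ\mathcal Z_l$ is symmetric. Passing from it to $\mathcal Z_{l+1}$ therefore multiplies each width by $B'$. This proves (16).

**Step 4. Counting.** The output vector is $F$ plus the vector

$$\big(Z(H^{j'})+\nabla Z(H^{j''})\cdot(H^j-H^{j'})\big)_j .$$

The latter is bounded by $C$ and lies in a fixed subspace of dimension at most $C(\tau^{-d}+n\bar\tau^{-d})$. Cover these vectors at radius $\sigma/3$ by the usual volume bound. Cover the vectors $F$ at radius $\sigma/3$ by (F4) and (16).

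Together with Step 2, this covers $\mathcal N$ at radius $\sigma$. The logarithm of the number of balls is at most

$$C(n+\tau^{-d}+n\bar\tau^{-d})\log m+C(\tau^2+\bar\tau^2\tau)m^{1+1/d}$$

$$\le C\Big(\frac m{\log^{d-1}m}+n\log^{d+1}m+m^{1-1/d}\log^2m+\frac m{\log m}\Big)=o(m).\qquad\square$$

### Proof of Theorem 3

**Step 1.** *The first run gives $e(\widehat W_n)\le e(W^{\rm in})+C(1/n+\sqrt\varepsilon)$.*

*Proof* The derivation of (14) does not depend on how the $w_i$ are parametrized. It therefore suffices to prove (13) with $\gamma=C/\nu$. We use a power-series embedding of the kind in Zhang et al. (2016).

Let $\Phi(\xi)=(\sqrt{b_k/2B}\,\xi_k)_k$, so that $\|\Phi\|^2\le1/2$. For a function $F$ on the data, let $[F]$ be the infimum of $\sum_{t\ge0}\|A_t\|$ over all representations

$$F(\xi^j)=\sum_{t\ge0}\langle A_t,\Phi(\xi^j)^{\otimes t}\rangle ,$$

where tensors carry the Euclidean norm. The functional $[\cdot]$ is countably subadditive and submultiplicative. Since $g$ and $g'$ are entire, $[g\circ F]$ and $[g'\circ F]$ are bounded in terms of $[F]$.

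For $i\in U_1$, the bound $|w_{ik}|\le b_k$ gives $[z_i]\le\sqrt2B$. Forward induction in (1) and backward induction in (12) now give $[\phi_k]\le C$ for all $k$ and all $W\in\Omega$.

Put $\Psi^j=\bigoplus_t\Phi(\xi^j)^{\otimes t}$, so that $\|\Psi^j\|^2\le2$. The operator $A\mapsto(\langle A,\Psi^j\rangle)_j$ into $(R^J,\|\cdot\|_J)$ has squared Hilbert–Schmidt norm at most 2. Each $\phi_k$ is the image of a vector of norm at most $C$.

Let $V$ be spanned by the first $\lfloor\nu/4\rfloor$ left singular vectors, or by all of them if there are fewer. Every remaining squared singular value is at most $8/\nu$. This gives (13). □

**Step 2.** *The second run adds at most $C(1/n+\sqrt\varepsilon)$ to the error.*

*Proof* If no unit of $U_1$ remains, there is nothing to do. Otherwise put $\pi_i=|c_i|+1/n$ for the remaining units of $U_1$. Then $\sum_i\pi_i\le4B$ and $\sum_k|w_{ik}|\le B$, so initially $\|\tilde c\|_1\le4B^2$. The later layers are fixed, so $e\le4B$ everywhere.

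As a function of the signals

$$H_i=c_i\,g\Big(\pi_i^{-1}\sum_k\tilde c_{ik}\xi_k\Big),$$

the output has partial derivatives up to order three bounded by $C$. The first, second and third partial derivatives of $H_i$ in $\tilde c$ are bounded by $1$, $n$ and $Cn^2$. Thus we may take $G=Cn^2$, and every entry of the Hessian of $\frac12e^2$ is at most $C(1+ne)$ in absolute value.

Any two indices support a balanced vector. So (9) applies with $m=n^2$, $K_1=C$, $K_2=Cn$, and $4B^2$ in place of $B$. □

At most $3n^2$ input connections remain. The at most $n$ hidden units have at most $n^2$ connections among themselves and to the output. This proves (i).

**Step 3. The lower bound.** Let $p=2N$, and take all points of $\{-1,1\}^p$ as inputs. Use one unit in each layer, with $w_{1k}=1/p$, $u_{ik}=1$ and $c_i=1/L$. The target is $\psi(\bar\xi)$, where $\bar\xi=p^{-1}\sum_k\xi_k$ and $\psi'\ge c_2>0$ on $[-1,1]$.

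A network with at most $N$ connections reads at most $p/2$ coordinates. Given those coordinates, $\bar\xi$ has variance at least $1/(2p)$. Writing variance as half the mean squared difference of two independent copies, we see that $\psi(\bar\xi)$ has conditional variance at least $c_2^2/(2p)$. The error is therefore at least $c_2/(2\sqrt N)$. □

### Proof of Theorem 4

**Step 1. Part (i).** Here $Q_W(v)=\|\sum_kv_kh_k\|_J^2$. Split any $2n$ units into two sets of $n$. Each set supports a unit vector with $Q_W\le\kappa_n$. Some unit vector in the span of these two vectors is balanced, and it has $Q_W\le2\kappa_n$.

Apply (9) with $m=2n$, $K_1=2\kappa_n$ and $K_2=0$. Squaring, and using $\kappa_n\le1$ and $e_0\le CB$, gives the upper bound.

For the converse, choose $2n$ units whose Gram matrix has least eigenvalue at least $4\kappa_{2n}/5$. Give each the weight $B/2n$. A coefficient vector supported on $n$ of them differs from this one by a vector of squared norm at least $B^2/4n$. The bound follows.

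**Step 2. A comparison point near the initialization.** Divide $[-D,D]^p$ into $N_0$ equal cubes of $\ell^1$ diameter at most $\varepsilon$. By the Chernoff bound, with probability at least $1-N_0e^{-q/8N_0}\ge1-\delta$, every cube contains at least $q/2N_0$ of the $w_i^{\rm in}$.

Take any network admitted in the definition of $e^*$, with error $e^\circ\le2B$. Spread each of its output weights evenly over the initial units in the cube containing its input weight vector. This gives $W^*=(c^*,\theta^{\rm in})$ with

$$\|c^*\|_1\le B,\qquad\|c^*\|^2\le\frac{2N_0B^2}q\le\rho^2:=\frac{\varepsilon}{4\sqrt p},\qquad e(W^*)\le e^\circ+B\varepsilon .$$

Write $E=E_{\lambda_0}$. At $W^*$ the barrier vanishes, and the penalty is at most $a^{3/2}(1+\sqrt{2Bq})\le\varepsilon$. Hence

$$E(W^*)\le\tfrac12(e^\circ)^2+4B^2\varepsilon .$$

**Step 3. The first cycle reaches nearly this value.** We use near-convexity close to the initialization, a standard device for wide networks (see Ji and Telgarsky 2020). Let $W\in\Omega$ and $\|W-W^*\|\le2\rho$. The linearization error $y_{W^*}-y_W-\nabla y_W\cdot(W^*-W)$ equals

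$$\sum_ic_i^*\big(g(w_i^{\rm in}\cdot\xi)-g(w_i\cdot\xi)\big)-\sum_ic_ig'(w_i\cdot\xi)(w_i^{\rm in}-w_i)\cdot\xi .$$

Its absolute value is at most $\sqrt p\,(\|c^*\|+\|c\|)\,2\rho\le2\varepsilon$.

The squared error is convex in $y$, the barrier is convex, $e(W)\le4B$, and $\lambda_0(f^{1/2})''\ge-2$. Consequently

$$\nabla E(W)\cdot(W-W^*)\ge E(W)-E(W^*)-9B\varepsilon .$$

By (7), a step without momentum from such a point satisfies

$$\|W^{t+1}-W^*\|^2\le\|W^t-W^*\|^2-2\eta\big(E(W^{t+1})-E(W^*)-9B\varepsilon\big).$$

Since $T\ge8P/\varepsilon$, we have $r\le\rho$. The perturbed initial point is therefore within $2\rho$ of $W^*$.

Suppose $E(W^T)>E(W^*)+10B\varepsilon$. By monotonicity and induction, each of the first $T$ steps stays in this ball and lowers the squared distance to $W^*$ by at least $2\eta\varepsilon$. This is impossible, since $2\eta\varepsilon T\ge4>4\rho^2$.

Whether or not the first cycle is accepted, it follows that

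$$E(W_{(0)})\le E(W^*)+10B\varepsilon+\Gamma\le\tfrac12(e^\circ)^2+15B^2\varepsilon .$$

The event in Step 2 does not depend on the comparison network, so we may let $e^\circ$ tend to $e^*$. Then (9) and (14) apply with $e_0^2=(e^*)^2+28B^2\varepsilon$. This proves (ii). □
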